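\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\tr}{tr}

\title{Minimax regret for convex derivatives\\ and other indirectly observed convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $T$ rounds a learner chooses a point of $\R^d$, pays the value of a convex loss $f$, and sees only the value of another function $g$ in Gaussian noise. The motivating case is $f=\partial_j^kg$ with $k\ge1$, where $g$ has H\"older regularity $\beta+k$, $\beta\ge2$, and actions may lie in a neighborhood of the feasible set. We show that in fixed dimension, up to logarithmic factors, the minimax cumulative regret is $T^{(\beta+k-1)/(2\beta+k-2)}$ for strongly convex $f$ and $T^{(2\beta+2k-2)/(3\beta+2k-2)}$ for convex $f$ with $d\ge2$. A third explicit exponent holds for convex $f$ with $d=1$. These rates come from a general theory for compact convex families of pairs $(f,g)$. Suppose that the losses either include all Lipschitz convex functions, or are smooth and include all small convex quadratics, with actions again allowed in a neighborhood. Then the minimax regret against an oblivious adversary equals Le Cam's bound for two fixed instances, up to a factor polynomial in $d$, in $\log T$ and, in the smooth case, in one scale parameter. The family may be infinite-dimensional. Neither its entropy nor the operator linking $f$ and $g$ enters this factor. The upper bounds are non-constructive.
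\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient-free methods are judged by two criteria. The optimization error measures the quality of a final recommendation, whereas the cumulative regret charges the learner for every query. When a convex objective is observed directly, the regret grows as $\sqrt T$, up to factors polynomial in the dimension and in $\log T$, even if the objective changes from round to round \cite{AFHKR,BE,Lat20}. Additional smoothness does not improve this exponent \cite{Shamir}.

Akhavan, Louati and Tsybakov \cite{ALT} introduced an indirect version of the problem, in which the objective is $f=\partial_j^kg$ and only $g$ can be queried. For strongly convex $f$ of smoothness $\beta\ge2$ they proved that the optimization error after $T$ queries is of order $T^{-(\beta-1)/(\beta+k)}$. They did not study regret, and they left merely convex objectives as an open direction. They also presented differentiation as one instance of a linear inverse problem, which raises the question of what happens for other operators.

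Regret is where indirect observation changes the structure of the problem. To learn $f$ near its minimizer, the learner must measure $g$ at points where $f$ may be large. The price of these measurements depends on the shape of the unknown function, so the answer cannot be read off an estimation rate. One obtains a partial monitoring game with a continuum of actions and an infinite-dimensional unknown, which lies outside the known classification theorems \cite{BFPRS,KLK,Lat22}.

We find the regret exponents for derivatives, with and without strong convexity. We also show that, for the usual classes of convex losses and arbitrary linear feedback, the regret is governed by the hardest pair of instances. Convexity of the losses replaces every assumption on the size of the function class.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_d$ is the canonical basis. The feasible set $\Theta\subset\R^d$ is a convex body of diameter at most $1$, and $\Theta^+=\{z:\dist(z,\Theta)\le1\}$. We write $f^\star=\min_\Theta f$, and $f'(x;v)$ for the one-sided derivative of $f$ at $x$ along $v$. The segment joining $x$ and $y$ is $[x,y]$. The horizon satisfies $T\ge3$.

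\paragraph{Contributions:}
\begin{itemize}
\item \textbf{A regret bound for every convex model.} Theorem~\ref{thm:upper} bounds the regret over any compact convex family of bounded pairs $(f,g)$ with Lipschitz convex losses. The bound involves only the slopes of two losses along one segment.

\item \textbf{Two instances suffice in nonparametric classes.} For the rich models of Definition~\ref{def:rich}, Theorem~\ref{thm:twopoint} gives
\[
\tfrac1{10}\,T\omega_T\le R_T^\circ\le R_T\le \mathrm{poly}(d,\kappa^{-1},\log T)\,(1+T\omega_T).
\]
Here $R_T^\circ$ and $R_T$ are the stochastic and adversarial minimax regrets, $\omega_T$ is a two-point modulus, and $\kappa$ is the scale parameter of that definition. The number $d$ is the dimension of the actions. The unknown itself may range over an infinite-dimensional set.

\item \textbf{Regret exponents for derivatives.} Theorem~\ref{thm:deriv} covers all $k\ge1$ and $\beta\ge2$, for fixed $d$ and actions in $\Theta^+$. For $k=1$ and $\beta\ge4$, the exponent is $\beta/(2\beta-1)$ under strong convexity, $3/5$ under convexity with $d=1$, and $2/3$ under convexity with $d\ge2$. With direct observations all three equal $1/2$. Corollary~\ref{cor:abel} treats a nonlocal operator, the Abel transform.
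\end{itemize}

Section~\ref{sec:problem} defines the game and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prel} introduces the main tool, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them.

\section{Problem setting}
\label{sec:problem}

The action set $\Z$ is either $\Theta$ or, as for the algorithm of \cite{ALT}, its neighborhood $\Theta^+$.

\begin{definition}[Model]
An \emph{instance} is a pair of Borel functions $f,g:\Z\to[-1,1]$ such that the \emph{loss} $f$ is convex and $1$-Lipschitz on $\Theta$. A \emph{model} is a nonempty convex set $\M$ of instances that is compact in the topology of pointwise convergence.
\end{definition}

Linearity of the feedback is expressed by the convexity of $\M$. For example, $g$ may be a linear transform of $f$, or $f$ a linear transform of $g$.

\medskip
\noindent\textit{Sequential oracle.}
An adversary fixes $(f_1,g_1),\dots,(f_T,g_T)\in\M$ in advance. In round $t$ the learner, who knows $\M$ and $T$, uses the past and its own randomization to choose $z_t\in\Z$. It observes $Y_t=g_t(z_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables.

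\medskip
\noindent\textit{Performance criterion.}
The minimax regret is
\[
R_T=\inf_{\text{learners}}\ \sup_{(f_t,g_t)_{t\le T}}\Bigl\{\E\sum_{t=1}^Tf_t(z_t)-\min_{x\in\Theta}\sum_{t=1}^Tf_t(x)\Bigr\}.
\]
Restricting the supremum to constant sequences defines the stochastic minimax regret $R^\circ_T\le R_T$.

\begin{definition}[Two-point modulus]
Let $\omega_T$ be the supremum of all $\eps>0$ for which $\M$ contains instances $(f_1,g_1)$ and $(f_2,g_2)$ whose excess losses $r_i=f_i-f_i^\star$ satisfy, everywhere on $\Z$,
\begin{equation}\label{eq:pair}
r_1,r_2\ge0,\qquad r_1+r_2\ge\eps,\qquad (g_1-g_2)^2\le\frac1T\Bigl(1+\frac{r_1}{\eps}\Bigr).
\end{equation}
Here and below $\sup\emptyset=0$.
\end{definition}

Thus no action is good for both instances, and actions that distinguish them quickly are expensive under the first.

\begin{definition}[Rich model]\label{def:rich}
A model is \emph{rich} if one of the following holds.
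\begin{enumerate}
\item[(A)] $\Z=\Theta$, and every convex $1$-Lipschitz function on $\Theta$ is, up to an additive constant, the loss of an instance in $\M$.
\item[(B)] $\Z=\Theta^+$, and all losses are convex on $\Theta^+$ with $1$-Lipschitz gradient. For some $\kappa\in(0,1]$, the set $\Theta$ contains a ball of radius $\kappa$, and $\kappa q$ is, up to an additive constant, the loss of an instance in $\M$ whenever
\[
q(z)=\langle v,z-m\rangle+\tfrac12\langle z-m,S(z-m)\rangle,\qquad m\in\Theta,\quad\|v\|\le1,\quad0\preceq S\preceq I.
\]
\end{enumerate}
\end{definition}

Neither condition restricts the feedback. After rescaling, (B) covers the convex functions in any H\"older ball of order $\beta\ge2$ on $\Theta^+$.

\medskip
\noindent\textit{The derivative problem.}
Fix a coordinate $j$, an integer $k\ge1$, and $\beta\ge2$, $L>0$, $\alpha\ge0$. Let $\ell$ be the largest integer strictly below $\beta+k$. Consider functions $g$ on $\Z=\Theta^+$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta+k-\ell)$-H\"older with constant $L$. The class $\mathcal D_\alpha$ consists of the pairs $(f,g)$ with $f=\partial_j^kg$ such that $f-\frac\alpha2\|\cdot\|^2$ is convex on $\Theta$. It is convex, and compact by the Arzel\`a--Ascoli theorem, so it becomes a model after division by a constant.

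\section{Related work}
\label{sec:related}

The optimization error for directly observed smooth, strongly convex functions is studied in \cite{PT,Shamir,APT,Zhang}. The extension to derivatives is due to \cite{ALT}. Paquier, Tsybakov, Portier and Kalan \cite{PTPK} treat derivatives without convexity. Their cumulative criterion is evaluated at recommendations that may differ from the queries, so exploration is free. Here the queries themselves are charged. Our explicit hard instances are variants of the bump constructions in \cite{PT,ALT}.

For direct feedback, $\sqrt T$ regret up to logarithms was obtained in \cite{AFHKR} for a fixed loss and in \cite{BDKP,BE} for adversarial losses. The dimension factor in the adversarial case has since been lowered to $d^{5/2}$ \cite{Lat20} and $d^{3/2}$ \cite{BJLR}. These arguments rely on seeing values of the loss. Theorem~\ref{thm:upper} recovers the $\sqrt T$ rate for Lipschitz losses, with the weaker factor $d^{7/2}$.

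Finite partial monitoring games are classified in \cite{BFPRS}. Lattimore \cite{Lat22} allows infinitely many outcomes but finitely many actions. Kirschner, Lattimore and Krause \cite{KLK} classify linear games with finitely many actions and list continuous action sets as open. Their upper bounds depend on the dimension, or effective dimension, of the unknown parameter. A particular continuous game in which nonlocal feedback forces regret $T^{2/3}$ appears in \cite{CCK}.

General regret bounds are also available through the information ratio \cite{RVR,LS,LG} and the decision-estimation coefficient \cite{FRSS}. These quantities involve all priors on the model and still have to be evaluated. Our passage from a one-round inequality to regret is the standard one of \cite{RVR,BDKP,LS}. The new step is Lemma~\ref{lem:key}, which reduces arbitrary priors to pairs.

That two-point bounds can be tight over convex classes was shown for linear functionals by Donoho and Liu \cite{DL}. A modulus for the optimization error with noisy gradients appears in \cite{ZCDL}. The extremal parallelotopes in our proof adapt John's argument \cite{John}, and working at dyadic levels of the loss is in the spirit of \cite{BE,Lat20}.

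\section{Preliminaries}
\label{sec:prel}

\subsection{Crossing slopes}

For convex Lipschitz functions $f,F$ on $\Theta$ and $x,y\in\Theta$, put
\[
\cross(f,F;x,y)=f'(x;y-x)+F'(y;x-y).
\]
Along the segment from $x$ to $y$, this is the smallest slope of $f$ minus the largest slope of $F$. When it is positive, adding a common linear term makes $f$ increase and $F$ decrease along the whole segment. Convexity gives
\begin{equation}\label{eq:values}
\cross(f,F;x,y)\le(f-F)(y)-(f-F)(x).
\end{equation}

\begin{definition}[Witness]
Set $\theta=2^{-21}d^{-3}$. For $\Lambda,\gamma>0$, a \emph{$(\Lambda,\gamma)$-witness} consists of $(F,G),(f,g)\in\M$ and $x,y\in\Theta$ such that
\[
\max\{F(x),F(y)\}\le F^\star+\Lambda,\qquad\cross(f,F;x,y)\ge\theta\Lambda,\qquad\gamma(g-G)^2\le F-F^\star+\Lambda\ \text{ on }\Z.
\]
Let $\Psi(\Lambda)$ be the supremum of the $\gamma$ for which such a witness exists, and let $W(\Delta)=\sup_{\Lambda\ge\Delta}\Lambda\Psi(\Lambda)$.
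\end{definition}

Suppose that $\M$ contains an instance with constant loss, as every rich model does. Mix both instances of a $(\Lambda,\gamma)$-witness with it, giving it weight $1-t$. The result is a $(t\Lambda,\gamma/t)$-witness. Hence, in such a model,
\begin{equation}\label{eq:mono}
W(\Delta)=\Delta\Psi(\Delta).
\end{equation}

\subsection{A smoothing density}

Let $U=(U_1,\dots,U_d)$ have independent coordinates with density $\rho(u)=\frac32(1-|u|)^2$ on $[-1,1]$.

\begin{lemma}\label{lem:oned}
Let $\varphi\ge0$ be convex and Lipschitz on $[-1,1]$. Let $0<\tau\le1/2$ and $\delta=\tau(1-|U_1|)$. Then
\begin{gather}
\E[\varphi'(U_1+\delta)-\varphi'(U_1-\delta)]\le192\,\tau\,\E[U_1\varphi'(U_1)],\label{eq:curv}\\
\E\frac{\varphi(U_1)}{1-|U_1|}=\frac32\E\varphi(U_1)+\frac12\E[U_1\varphi'(U_1)],\qquad
\E\frac{\varphi(U_1\pm\delta)}{1-|U_1|}\le4\,\E\frac{\varphi(U_1)}{1-|U_1|}.\label{eq:weight}
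\end{gather}
\end{lemma}

\section{Main results}
\label{sec:main}

\subsection{Upper bound}

Think of a prior on finitely many instances. In the next lemma, $D$ is the expected gain from knowing the instance, and $V(z)$ measures the information provided by the action $z$. The lemma says that if no action is informative relative to its cost, then little is to be gained.

\begin{lemma}[From priors to pairs]\label{lem:key}
Let $(F,G)=\sum_np_n(f_n,g_n)$ be a finite convex combination of instances of a model. Put
\[
D=F^\star-\sum_np_nf_n^\star\in[0,1],\qquad V=\sum_np_n(g_n-G)^2.
\]
If $D>0$ and $\gamma V\le F-F^\star+D$ on $\Z$ for some $\gamma>0$, then
\[
D\le2\lceil\log_2(6d/D)\rceil\,W(D)/\gamma.
\]
\end{lemma}

The number of instances does not appear in the conclusion.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every model and every $\Delta\ge1/T$,
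\[
R_T\le5T\Delta+C\log^{3/2}(dT)\sqrt{d\,T\,W(\Delta)}.
\]
\end{theorem}

\begin{remark}[Direct observations]
If $g=f$ for all instances, then \eqref{eq:values} gives $|g-G|\ge\theta\Lambda/2$ at an endpoint of any witness. Hence $W\le8\theta^{-2}$ and $R_T=O(d^{7/2}\sqrt T\log^{3/2}(dT))$.
\end{remark}

\subsection{Matching lower bound}

In a rich model, a witness can be turned into a pair satisfying \eqref{eq:pair}. A linear term alone separates the minimizers, but it may also make informative actions cheap. We therefore add a convex term that restores their cost.

\begin{lemma}[From witnesses to hard pairs]\label{lem:real}
Let $\M$ be rich. Put $c_*=\theta/10$ in case (A) and $c_*=\kappa^3\theta^2/160000$ in case (B). If $\Lambda\le1/4$ and $\Psi(\Lambda)>T\Lambda$, then $\omega_T\ge c_*\Lambda$.
\end{lemma}

\begin{theorem}[Two instances suffice]\label{thm:twopoint}
There is an absolute constant $C$ such that every rich model satisfies
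\[
\frac{T\omega_T}{10}\le R_T^\circ\le R_T\le CK\log^{3/2}(dT)\,(1+T\omega_T),
\]
where $K=d^{7/2}$ in case (A) and $K=\kappa^{-3}d^{13/2}$ in case (B).
\end{theorem}

\subsection{Derivatives and a nonlocal operator}

Define
\[
a(p)=\frac{(2\beta+2k-p)(p-1)}{p(\beta-1)},\qquad
\mathcal P=\bigl\{p\in\{2,4,6,\dots\}\cup\{\beta\}:\ p\le\min(\beta,2k+2)\bigr\}.
\]

\begin{theorem}[Regret for derivatives]\label{thm:deriv}
Let $k\ge1$ and $\beta\ge2$. If $\alpha>0$, assume that $L/\alpha$ exceeds a constant depending only on $d,\beta,k$. Set
\[
a=\begin{cases}
1+k/(\beta-1)&\text{if }\alpha>0,\\
\max_{p\in\mathcal P}a(p)&\text{if }\alpha=0\text{ and }d=1,\\
2+2(k-1)/\beta&\text{if }\alpha=0\text{ and }d\ge2.
\end{cases}
\]
There are constants $c,C>0$, depending only on $d,\beta,k,L,\alpha,\Theta$, such that the minimax regrets over $\mathcal D_\alpha$ satisfy
\[
c\,T^{a/(1+a)}\le R^\circ_T\le R_T\le C\,T^{a/(1+a)}(\log T)^{3/(1+a)}.
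\]
\end{theorem}

\begin{remark}[The three regimes]
At $\beta=2$ all three regret exponents equal $(k+1)/(k+2)$. As $\beta\to\infty$ they tend to $1/2$, $(2k+1)/(3k+2)$ and $2/3$, respectively. In one dimension the hardest losses grow like $|x|^p$, and the worst $p$ need not be an extreme element of $\mathcal P$. For $k=3$ and $\beta=8$ it is $p=4$, and the regret exponent is $27/41$. For $d\ge2$ the hardest losses are nearly flat in one direction and curved in the direction of differentiation.
\end{remark}

For $0<\nu<1$, let $I^\nu f(z)=\Gamma(\nu)^{-1}\int_0^z(z-t)^{\nu-1}f(t)\,dt$ be the Abel transform.

\begin{corollary}[Abel feedback]\label{cor:abel}
Let $\Z=\Theta=[0,1]$, and let $\M$ consist of the pairs $(f,I^\nu f)$ with $f$ convex, $1$-Lipschitz and $|f|\le1/2$. Put $b=\max\{\frac23,\frac{2\nu+1}{2\nu+2}\}$. Then
\[
c\,T^b\le R_T^\circ\le R_T\le C\,T^b\log^{5/2}T,
\]
where $c,C>0$ depend only on $\nu$.
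\end{corollary}

Thus an arbitrarily small degree of ill-posedness $\nu$ raises the exponent from $1/2$ to $2/3$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
Fix $t\in(-1,1)$ and put $w=1-|t|$. If $|U_1-t|\le\delta$, then $1-|U_1|\le2w$ and $|U_1-t|\le2\tau w$. This event therefore has probability at most $24\tau w^3$. On the other hand,
\[
\E[U_1\mathbf 1\{U_1\ge t\}]=\tfrac32\bigl(w^3/3-w^4/4\bigr)\ge w^3/8.
\]
Integrating both quantities against the positive measure $d\varphi'(t)$, and using $\E U_1=0$, gives \eqref{eq:curv}.

Integration by parts gives $\E[U_1\varphi'(U_1)]+\E\varphi(U_1)=3\int\varphi(u)|u|(1-|u|)\,du$. The identity in \eqref{eq:weight} follows from $1-|u|=(1-|u|)^2+|u|(1-|u|)$. For the inequality, substitute $t=u\pm\tau(1-|u|)$. This is an increasing bijection of $[-1,1]$ with $du\le2\,dt$ and $1-|u|\le2(1-|t|)$.
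\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $W(D)<\infty$.

\medskip
\noindent\textit{Extremal parallelotopes.}
Call $(m,A)\in\R^d\times\R^{d\times d}$ feasible if $m+A[-1,1]^d\subset\Theta$. For $\lambda>0$, choose a feasible pair minimizing
\[
\E F(m+AU)-\lambda\log|\det A|.
\]
A minimizer exists by compactness, and its matrix $A$ is invertible. Put $X=m+AU$, and write $\bar f(u)=f(m+Au)-F^\star$ for any function $f$ on $\Theta$.

The feasible set is convex, and $F$ is Lipschitz and almost everywhere differentiable. Differentiating the objective toward any feasible $(m',A')$ gives, with $X'=m'+A'U$,
\begin{equation}\label{eq:foc}
\E\langle\nabla F(X),X'-X\rangle\ge\lambda\bigl(\tr(A^{-1}A')-d\bigr).
\end{equation}
First take $X'$ to be a minimizer of $F$ on $\Theta$, and then take $X'=X-U_lAe_l$. This yields
\begin{equation}\label{eq:moments}
F(m)-F^\star\le\E\bar F(U)\le d\lambda,\qquad\E[U_l\,\partial_l\bar F(U)]\le\lambda\quad(1\le l\le d).
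\end{equation}

Let $f$ be convex and $1$-Lipschitz on $\Theta$, and set $S(f)=\E\|\nabla\bar f(U)-\nabla\bar F(U)\|_1$. For $z\in\Theta$ and $b=\|A^{-1}(z-m)\|_\infty$, we claim that
\begin{align}
f(m)-f(z)&\le d\lambda+(1+b)S(f),\label{eq:near}\\
\tfrac12\bigl(f(z)-f(m)\bigr)&\ge\lambda(b/2-d)-(1+b)S(f).\label{eq:far}
\end{align}
Indeed, if $X'$ takes values in $[m,z]$, then $\|A^{-1}(X'-X)\|_\infty\le1+b$. Convexity of $f$ and \eqref{eq:foc} then give
\[
\E f(X')-f(m)\ge\E[f(X')-f(X)]\ge\lambda\bigl(\tr(A^{-1}A')-d\bigr)-(1+b)S(f).
\]
The choice $X'=z$ proves \eqref{eq:near}. For \eqref{eq:far}, pick $l$ and a sign $s$ with $s\langle e_l,A^{-1}(z-m)\rangle=b$, and take $X'=m+\frac12(1+sU_l)(z-m)$. Then $\tr(A^{-1}A')=b/2$ and $\E f(X')\le\frac12(f(m)+f(z))$.

\medskip
\noindent\textit{Chaining the levels.}
Let $J=\lceil\log_2(6d/D)\rceil$ and $\lambda_i=2^iD/(6d)$ for $0\le i\le J$. Denote by $m_i$ and $S_i$ the objects associated with $\lambda_i$.

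If $S_i(f)\le\lambda_i/4$, then \eqref{eq:far} at a minimizer $z$ of $f$ gives $b\le4d+1$. So \eqref{eq:near} gives
\begin{equation}\label{eq:stop}
f(m_i)-f^\star\le3d\lambda_i.
\end{equation}
For $i=J$ this bound holds unconditionally, because $\lambda_J\ge1$.

Next apply \eqref{eq:far} at level $i$ to the function $F$ and the point $z=m_{i+1}$. By \eqref{eq:moments} its left side is at most $d\lambda_i$, so $b\le4d$. Hence \eqref{eq:near} gives, for every $f$,
\[
f(m_i)-f(m_{i+1})\le d\lambda_i+5dS_i(f).
\]
Let $i_*$ be the first index with $S_{i_*}(f)\le\lambda_{i_*}/4$, or $J$ if there is none. Sum the last inequality over $i<i_*$, and use \eqref{eq:stop} together with $\lambda_{i_*}=\lambda_0+\sum_{i<i_*}\lambda_i$. Since $S_i(f)>\lambda_i/4$ for $i<i_*$, we get
\begin{equation}\label{eq:chain}
f(m_0)-f^\star\le3d\lambda_0+\sum_{i<i_*}\bigl(4d\lambda_i+5dS_i(f)\bigr)\le\frac D2+42d\sum_{i<J}\Bigl(S_i(f)-\frac{\lambda_i}8\Bigr)_+.
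\end{equation}

\medskip
\noindent\textit{Large slope deviations produce witnesses.}
Fix a level and drop its index. We show that
\begin{equation}\label{eq:excess}
\sum_np_n\Bigl(S(f_n)-\frac\lambda8\Bigr)_+\le\frac{W(D)}{48d\gamma}.
\end{equation}
Let $\tau=1/(3072d)$. For $u\in(-1,1)^d$, a coordinate $l$ and a sign $s$, define
\begin{gather*}
\delta=\tau(1-|u_l|),\qquad u'=u+s\delta e_l,\qquad\Lambda=6d\lambda+\bar F(u)+\bar F(u'),\\
\psi_n=s\,\partial_l(\bar f_n-\bar F)(u),\qquad\zeta=s\bigl[\partial_l\bar F(u')-\partial_l\bar F(u)\bigr]+\theta\Lambda/\delta.
\end{gather*}
All these derivatives exist for almost every $u$. Moreover, $\zeta>0$ and $\Lambda\ge6d\lambda\ge D$.

Let $\mathcal I=\{n:\psi_n>\zeta\}$, $P=\sum_{n\in\mathcal I}p_n$ and $M=\sum_{n\in\mathcal I}p_n\psi_n$, so that $M\ge\zeta P$. If $P>0$, put $t=\zeta/M$. Then $tP\le1$, and therefore
\[
(f,g)=(1-tP)(F,G)+t\sum_{n\in\mathcal I}p_n(f_n,g_n)\in\M.
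\]
We have $s\,\partial_l(\bar f-\bar F)(u)=tM=\zeta$. With $x=m+Au$ and $y=m+Au'$, this says that $\cross(f,F;x,y)=\theta\Lambda$. Both $F(x)$ and $F(y)$ are at most $F^\star+\Lambda$. By the Cauchy--Schwarz inequality and the hypothesis,
\[
(g-G)^2\le t^2PV\le\frac{t^2P}{\gamma}(F-F^\star+\Lambda).
\]
We have thus built a witness, and $\Psi(\Lambda)\ge\gamma/(t^2P)\ge\gamma M/\zeta$. Consequently,
\begin{equation}\label{eq:tail}
\sum_np_n\psi_n\mathbf 1\{\psi_n>\zeta\}\le\frac{\zeta\,W(D)}{6d\lambda\gamma}.
\end{equation}
This also holds when $P=0$.

Now set $u=U$, and apply Lemma~\ref{lem:oned} in coordinate $l$, conditionally on the other coordinates. By \eqref{eq:weight} and \eqref{eq:moments}, $\E[\bar F(U)/(1-|U_l|)]\le2d\lambda$, and hence $\E[\Lambda/(1-|U_l|)]\le(9+2+8)d\lambda$. Together with \eqref{eq:curv}, this gives
\[
\E\sum_{l,s}\zeta\le192\,d\tau\lambda+38\,d^2\theta\lambda/\tau\le\lambda/8.
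\]
Since $S(f_n)=\E\sum_{l,s}(\psi_n)_+$, it follows that
\[
\bigl(S(f_n)-\lambda/8\bigr)_+\le\E\sum_{l,s}\psi_n\mathbf 1\{\psi_n>\zeta\}.
\]
Averaging over $n$ and using \eqref{eq:tail} proves \eqref{eq:excess}.

\medskip
\noindent\textit{Conclusion.}
Apply \eqref{eq:chain} to each $f_n$ and average. By \eqref{eq:excess},
\[
D\le\sum_np_n\bigl(f_n(m_0)-f_n^\star\bigr)\le\frac D2+\frac{JW(D)}{\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $W(\Delta)<\infty$. Fix $\gamma>0$ and put $\Delta'=\Delta+2\lceil\log_2(6dT)\rceil W(\Delta)/\gamma$. In the notation of Lemma~\ref{lem:key}, every finite mixture admits an action $z$ with
\begin{equation}\label{eq:oneround}
F(z)-F^\star+D\le\Delta'+\gamma V(z).
\end{equation}
If $D\le\Delta'$, take a minimizer of $F$ on $\Theta$. Otherwise the conclusion of Lemma~\ref{lem:key} fails, so its hypothesis fails at some $z$, and this $z$ satisfies \eqref{eq:oneround}.

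\medskip
\noindent\textit{Reduction to binary observations.}
Let $B=1+2\sqrt{\log T}$. Consider the game in which the learner sees a random sign with mean $g_t(z_t)/B$. To simulate it, clip $Y_t$ to $[-B,B]$, divide by $B$, and draw a sign with that mean. The bias is at most $\E(|\xi_t|-B+1)_+\le T^{-2}$. The two games can therefore be coupled to agree with probability at least $1-1/T$, and their regrets differ by at most $2$.

Let $\mathcal N\subset\Theta$ be a $1/T$-net with $|\mathcal N|\le(3T)^d$. Restricting the comparator to $\mathcal N$ changes the regret by at most $1$. We work in the binary game with comparators in $\mathcal N$.

\medskip
\noindent\textit{Bayesian regret.}
Draw the sequence of instances from a Radon probability measure on the compact space $\M^T$. Let $x^\circ$ be the best point of $\mathcal N$, with ties broken by a fixed order. Condition on the history before round $t$. For $n\in\mathcal N$, let $p_n$ be the conditional probability that $x^\circ=n$. When $p_n>0$, let $(f_n,g_n)$ be the conditional mean of the current instance given also $x^\circ=n$. It lies in $\M$ because $\M$ is compact and convex.

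Play an action $z$ satisfying \eqref{eq:oneround} for this mixture. The conditional regret of the round is
\[
F(z)-\sum_np_nf_n(n)\le F(z)-F^\star+D\le\Delta'+\gamma V(z).
\]
By Pinsker's inequality, the conditional mutual information between $x^\circ$ and the new sign is at least $V(z)/(2B^2)$. By the chain rule, the expectations of these terms sum to at most $\log|\mathcal N|$. The Bayesian regret is thus at most
\[
\bar R=T\Delta'+2\gamma B^2d\log(3T).
\]

\medskip
\noindent\textit{Minimax regret.}
A deterministic strategy in the binary game uses finitely many actions. Its expected regret is therefore a continuous function on $\M^T$. Suppose that no finite convex combination of these functions had maximum below $\bar R+1$. Separate their convex hull from the open convex set $\{\phi\in C(\M^T):\max\phi<\bar R+1\}$. The separating functional is positive, so after normalization it is a Radon probability measure. Under this prior every deterministic strategy has Bayesian regret at least $\bar R+1$, a contradiction.

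Hence $R_T\le\bar R+4$. Optimizing over $\gamma$ and using $T\Delta\ge1$ completes the proof.
\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
By assumption there is a $(\Lambda,T\Lambda)$-witness. Write $v=y-x$.

\medskip
\noindent\textit{Case (A).}
We prove the following implication, for any two instances, any $x,y\in\Theta$ and any $\delta>0$:
\begin{equation}\label{eq:lip}
\cross(f,F;x,y)\ge\delta\ \text{ and }\ T(g-G)^2\le2+\frac{\dist(\cdot,[x,y])}{\delta}\quad\Longrightarrow\quad\omega_T\ge\frac\delta{10}.
\end{equation}
The witness satisfies the premise with $\delta=\theta\Lambda$, because $F-F^\star\le\Lambda+\dist(\cdot,[x,y])$.

Let $w$ be the multiple of $v$ with $\langle w,v\rangle=\frac12(f'(x;v)-F'(y;-v))$. Then $\|w\|\le1$. Along $t\mapsto x+tv$, $t\in[0,1]$, the function $f-\langle w,\cdot\rangle$ has slope at least $\delta/2$, and $F-\langle w,\cdot\rangle$ has slope at most $-\delta/2$. Both functions are $2$-Lipschitz.

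By (A), some instance has loss $\frac14(3\dist(\cdot,[x,y])-\langle w,\cdot\rangle)$, up to a constant. Mix each of $(f,g)$ and $(F,G)$ with this instance, giving it weight $4/5$. Call the results $(f_1,g_1)$ and $(f_2,g_2)$. If $x+tv$ is the projection of $z$ onto $[x,y]$, then
\[
5r_1(z)\ge\dist(z,[x,y])+\frac{\delta t}2,\qquad5r_2(z)\ge\dist(z,[x,y])+\frac{\delta(1-t)}2.
\]
Since $g_1-g_2=(g-G)/5$, condition \eqref{eq:pair} holds with $\eps=\delta/10$.

\medskip
\noindent\textit{Case (B): an ellipsoid along the segment.}
The witness satisfies $F\ge F^\star-\Lambda$ on $\Theta^+$. For $z\in[x,y]$, the point $z-\nabla F(z)$ lies in $\Theta^+$, and $F$ is at most $F(z)-\frac12\|\nabla F(z)\|^2$ there. Hence $\|\nabla F(z)\|\le2\sqrt\Lambda$, and
\begin{equation}\label{eq:tube}
F\le F^\star+7\Lambda\quad\text{within distance }2\sqrt\Lambda\text{ of }[x,y].
\end{equation}
Let $x_0$ be the center of a ball of radius $\kappa$ in $\Theta$. Set
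\[
\eta=\theta/100,\qquad s=\sqrt{\eta\Lambda},\qquad\varrho=\kappa\sqrt\eta,\qquad o=\tfrac12(x+y),\qquad m=(1-s)o+sx_0.
\]
Define a norm by
\[
|z|_E^2=\langle z,(\Lambda I+vv^\top)^{-1}z\rangle=\min\{b^2+\|w\|^2/\Lambda:\ z=bv+w\}.
\]
If $|z-m|_E\le\varrho$, then $z=m+bv+w$ with $|b|\le1/4$ and $\|w\|\le\kappa s$. Thus
\begin{equation}\label{eq:inside}
z=(1-s)\Bigl(o+\frac{bv}{1-s}\Bigr)+s\Bigl(x_0+\frac ws\Bigr)\in\Theta,\qquad\|z-(o+bv)\|\le2s.
\end{equation}

\medskip
\noindent\textit{Case (B): separating the minimizers.}
Put
\[
q(z)=\frac{\eta\Lambda}2|z-m|_E^2-\langle\nabla F(m),z-m\rangle,\qquad\phi_t=(1-t)F+tf+q\quad(0\le t\le1).
\]
Each $\phi_t$ has a $2$-Lipschitz gradient and is $\eta\Lambda$-strongly convex for $|\cdot|_E$. Its minimizer $m_t$ over $\Theta^+$ depends continuously on $t$, and $m_0=m$.

We claim that $|m_1-m|_E>\varrho$. Otherwise \eqref{eq:inside} applies to both $m_0$ and $m_1$, which are then interior to $\Theta^+$. So for $i=0,1$, the function $\phi_i$ is within $4s^2=4\eta\Lambda$ of its minimum at some point $o+b_iv$ with $|b_i|\le1/4$. However, for all $z,z'\in[x,y]$,
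\[
\langle\nabla\phi_1(z)-\nabla\phi_0(z'),v\rangle\ge\theta\Lambda-\eta\Lambda|v|_E^2\ge99\eta\Lambda.
\]
Hence either $\phi_1$ has slope at least $49\eta\Lambda$ along the whole segment, or $\phi_0$ has slope at most $-49\eta\Lambda$ along it. Moving from $o+b_iv$ to the appropriate endpoint lowers that function by more than $12\eta\Lambda$. This contradiction proves the claim. By continuity, we can fix $t$ with $|m_t-m|_E=\varrho$.

Let $\mu=\kappa/4$. By (B), some instance has loss $\mu q/(1-\mu)$, up to a constant. Mix each of $(F,G)$ and $(1-t)(F,G)+t(f,g)$ with it, giving it weight $1-\mu$. Since $m,m_t\in\Theta$, the resulting instances have excess losses
\[
r_1=\mu\bigl(\phi_0-\phi_0(m)\bigr)\ge0,\qquad r_2=\mu\bigl(\phi_t-\phi_t(m_t)\bigr)\ge0
\]
on $\Theta^+$. Strong convexity gives $r_1+r_2\ge\eps:=\mu\eta\Lambda\varrho^2/4=c_*\Lambda$.

\medskip
\noindent\textit{Case (B): the cost of information.}
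If $|z-m|_E\le1/2$, then \eqref{eq:tube} gives $\langle\nabla F(m),z-m\rangle\le F(z)-F(m)\le7\Lambda$. By homogeneity, for every $z$,
\[
\langle\nabla F(m),z-m\rangle\le14\Lambda|z-m|_E\le7\Lambda+7\Lambda|z-m|_E^2.
\]
Together with $F(m)\le F^\star+7\Lambda$ and the convexity of $F$, this yields $F-F^\star\le14\Lambda+14r_1/(\mu\eta)$. Therefore
\[
T(g_1-g_2)^2\le\mu^2\Bigl(1+\frac{F-F^\star}{\Lambda}\Bigr)\le15\mu^2+\frac{14\mu r_1}{\eta\Lambda}\le1+\frac{r_1}\eps,
\]
which completes the verification of \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twopoint}]
Take a pair satisfying \eqref{eq:pair}, and let $\mathbb P_1,\mathbb P_2$ be the laws of the trajectory under its two instances. Suppose that a learner has regret at most $T\eps/8$ under $\mathbb P_1$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\frac12\sum_t\E_1(g_1-g_2)^2(z_t)\le\frac9{16}.
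\]
Pinsker's inequality bounds the total variation distance by $0.54$. By Markov's inequality, the event $\{\sum_tr_1(z_t)<T\eps/2\}$ has $\mathbb P_1$-probability at least $3/4$. Its $\mathbb P_2$-probability is thus at least $1/5$. On this event $\sum_tr_2(z_t)\ge T\eps/2$, so the regret under $\mathbb P_2$ is at least $T\eps/10$. This proves the lower bound. The argument used only \eqref{eq:pair}, and in particular no normalization of the instances.

For the upper bound, let $\Delta=1/T+\omega_T/c_*$. If $\Delta>1/4$, then $R_T\le2T\le8T\Delta$. Otherwise Lemma~\ref{lem:real} gives $\Psi(\Delta)\le T\Delta$, and \eqref{eq:mono} gives $W(\Delta)\le T\Delta^2$. By Theorem~\ref{thm:upper}, in both cases $R_T\le C\sqrt d\log^{3/2}(dT)\,T\Delta$. Substituting the value of $c_*$ completes the proof.
\end{proof}

\subsection{Proofs for derivatives and the Abel transform}

In this subsection, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters listed in the statement being proved. The letter $c$ denotes a sufficiently small constant of this kind.

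\begin{proof}[Proof of Theorem~\ref{thm:deriv}: upper bounds]
Dividing the observations by a constant and adding independent noise, we may assume that $\mathcal D_\alpha$ is a model. It suffices to prove $\Psi(\Lambda)\lesssim\Lambda^{-a}$. Indeed, $a\ge1$ then gives $W(\Delta)\lesssim\Delta^{1-a}$, and we apply Theorem~\ref{thm:upper} with $\Delta=(T^{-1}\log^3T)^{1/(1+a)}$. If $\alpha=0$, we may assume $\Lambda\le1$ by \eqref{eq:mono}.

Take a $(\Lambda,\gamma)$-witness, and put $u=f-F$ and $w=\|y-x\|$. By \eqref{eq:values}, $u(y)-u(x)\ge\theta\Lambda$. Hence $\Lambda\lesssim w\le1$, and $|u|\ge\theta\Lambda/2$ at an endpoint $z_0\in\{x,y\}$.

For a ball $\mathcal B\subset\Theta^+$ of radius $h$, let $Q(\mathcal B)$ be the average of $F-F^\star+\Lambda$ over $\mathcal B$. The mean square of $g-G$ on $\mathcal B$ is at most $Q(\mathcal B)/\gamma$. On $\mathcal B$, the function $g-G$ is within $O(h^{\beta+k})$ of its Taylor polynomial of degree $\ell\ge k+1$ at any $z\in\mathcal B$. Equivalence of norms on polynomials gives, for $z\in\mathcal B$,
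\begin{equation}\label{eq:interp}
|u(z)|+h\|\nabla u(z)\|\lesssim h^{-k}\sqrt{Q(\mathcal B)/\gamma}+h^\beta.
\end{equation}
If $\mathcal B$ is centered on $[x,y]$, then $Q(\mathcal B)\lesssim\Lambda+h^2$, because $\nabla F$ is Lipschitz and the linear term averages to zero.

\medskip
\noindent\textit{Strongly convex losses.}
Here $\theta\Lambda\le\cross(f,F;x,y)\le\|\nabla u(x)\|w-\alpha w^2$, so $\|\nabla u(x)\|\gtrsim\sqrt\Lambda$. Apply \eqref{eq:interp} to the ball centered at $x$ with $h=c\Lambda^{1/(2\beta-2)}$. The term $h^\beta$ is absorbed by the left side, and $Q(\mathcal B)\lesssim h^2$. Thus $\gamma\lesssim h^{-2k}/\Lambda\asymp\Lambda^{-a}$.

\medskip
\noindent\textit{Convex losses, $d\ge2$.}
Use the ball centered at $z_0$ with $h=c\Lambda^{1/\beta}$. This gives $\Lambda\lesssim h^{1-k}/\sqrt\gamma$, that is, $\gamma\lesssim\Lambda^{-a}$.

\medskip
\noindent\textit{Convex losses, $d=1$.}
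Let $p_0=\min(\beta,2k+2)$. Then $p_0\in\mathcal P$ and $a(p_0)=1+2k/p_0$.

Suppose first that $w\ge\Lambda^{1/p_0}$. Take $\mathcal B\subset[x,y]$ of radius $c\Lambda^{1/p_0}$ and containing $z_0$. Then $Q(\mathcal B)\le2\Lambda$, and \eqref{eq:interp} gives $\gamma\lesssim\Lambda^{-a(p_0)}$.

Suppose now that $w<\Lambda^{1/p_0}$, and put $h=(\Lambda/w)^{1/(\beta-1)}\lesssim1$. By the mean value theorem, $|u'(z)|\ge\theta h^{\beta-1}$ at some $z\in[x,y]$. On $[x,y]$, the Taylor polynomial of $F-F^\star$ at $z$ is $O(\Lambda+w^\beta)=O(\Lambda)$. Hence $|F^{(i)}(z)|\lesssim\min(1,\Lambda w^{-i})$ for $1\le i<\beta$. Apply \eqref{eq:interp} to $\mathcal B=[z-ch,z+ch]$. Odd powers do not contribute to $Q(\mathcal B)$, so
\begin{equation}\label{eq:even}
\gamma\lesssim h^{-2\beta-2k}\Bigl(\Lambda+h^{p_0}+\sum_{2\le i<p_0,\ i\text{ even}}\min(1,\Lambda w^{-i})\,h^i\Bigr).
\end{equation}
For fixed $\Lambda$, view $h$ as a decreasing function of $w$. At $w=\Lambda^{1/p}$, with $p\in\mathcal P$, it satisfies $h\ge w$ and $h^{p-2\beta-2k}=\Lambda^{-a(p)}$. In our range of $w$ we therefore have $\Lambda\le h^{p_0}$, and the first two terms of \eqref{eq:even} contribute at most $2\Lambda^{-a(p_0)}$.

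The contribution of the index $i$ increases with $w$ on $(0,\Lambda^{1/i}]$, and is a multiple of a power of $w$ on $[\Lambda^{1/i},\Lambda^{1/p_0}]$. It is thus largest at an endpoint of the latter interval. At the left endpoint it equals $\Lambda^{-a(i)}$. At the right endpoint it equals
\[
h^{-2\beta-2k}\Lambda(h/w)^i\le h^{-2\beta-2k}\Lambda(h/w)^{p_0}=\Lambda^{-a(p_0)}.
\]
Hence $\gamma\lesssim\Lambda^{-a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deriv}: lower bounds]
Assume that $j=1$ and $0\in\operatorname{int}\Theta$. Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\Phi_n(t)=t^n\chi(t)/n!$.

In both constructions, $h>0$ is small and $g_0$ is the $k$-fold integral in $x_1$, from $0$, of a function $f_0$ with a coefficient $b$. We take $b=\alpha$ if $\alpha>0$, and $b$ a small constant otherwise. Then $g_0$ satisfies the H\"older conditions with $L/2$. The perturbations below also do so when $c$ is small, uniformly in $h\le1$.

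\medskip
\noindent\textit{First construction.}
Take $p=2$ if $\alpha>0$, and any $p\in\mathcal P$ if $\alpha=0$ and $d=1$. Set
\[
f_0(x)=b\Bigl(|x_1|^p+\sum_{l\ge2}x_l^2\Bigr),\qquad g_\pm=g_0\pm ch^{\beta+k}\Phi_{k+1}(x_1/h),\qquad f_\pm=\partial_1^kg_\pm.
\]
The difference $f_\pm-f_0$ equals $\pm ch^{\beta-1}x_1$ for $|x_1|\le h/2$ and vanishes for $|x_1|\ge h$. In between, its second derivative is $O(ch^{\beta-2})$, while $\partial_1^2f_0\gtrsim h^{p-2}\ge h^{\beta-2}$. So $f_\pm-f_0/2$ is convex, and $(f_\pm,g_\pm)\in\mathcal D_\alpha$.

Each $f_\pm$ has its global minimum on the first axis, at $|x_1|=(ch^{\beta-1}/(bp))^{1/(p-1)}\le h/2$, hence in $\Theta$. Write the common minimal value as $-\eps/2$, so that $\eps\asymp h^{(\beta-1)p/(p-1)}$. The excess losses satisfy $r_\pm\ge0$ and $r_++r_-=2f_0+\eps\ge\eps$.

Since $|f_+-f_0|\lesssim h^{\beta-1}|x_1|$, Young's inequality gives $|x_1|^p\lesssim r_++\eps$. As $p\le2k+2$,
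\[
(g_+-g_-)^2\lesssim h^{2\beta-2}\min(|x_1|,h)^{2k+2}\le h^{2\beta+2k-p}|x_1|^p\lesssim\eps^{a(p)}(r_++\eps).
\]
Choose $h$ so that $\eps$ is a small multiple of $T^{-1/(1+a(p))}$. Then \eqref{eq:pair} holds, and $R_T^\circ\ge T\eps/10$. Since $a(2)=1+k/(\beta-1)$, this settles the first two cases.

\medskip
\noindent\textit{Second construction.}
For $\alpha=0$ and $d\ge2$, set
\[
f_0(x)=b(x_1^2+h^\beta x_2^2),\qquad g_\pm=g_0\pm ch^{\beta+k}x_2\,\Phi_k(x_1/h),\qquad f_\pm=\partial_1^kg_\pm.
\]
On $\Theta^+$ we have $\partial_1^2f_\pm\ge b$ and $\partial_2^2f_\pm=2bh^\beta$. Also $(\partial_1\partial_2f_\pm)^2=O(c^2h^{2\beta-2})$, which is at most $2b^2h^\beta$ because $\beta\ge2$. So $f_\pm$ is convex on $\Theta^+$.

Its gradient vanishes at $\mp\frac c{2b}e_2\in\Theta$, where its value is $-\eps/2$ with $\eps=c^2h^\beta/(2b)$. Again $r_\pm\ge0$ and $r_++r_-\ge\eps$. Since $|f_+-f_0|\lesssim\eps$, we have $x_1^2\lesssim r_++\eps$. As $k\ge1$,
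\[
(g_+-g_-)^2\lesssim h^{2\beta}\min(|x_1|,h)^{2k}\le h^{2\beta+2k-2}x_1^2\lesssim\eps^a(r_++\eps).
\]
We conclude as in the first construction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abel}]
The set $\M$ is a model satisfying (A). Let $a=\max(2,1+2\nu)$, so that $b=a/(1+a)$.

\medskip
\noindent\textit{Upper bound.}
Take a $(\Lambda,\gamma)$-witness with $\Lambda\le1$, and an endpoint $z_0$ with $|(f-F)(z_0)|\ge\theta\Lambda/2$. Let $\varphi$ be a fixed smooth compactly supported density, rescaled to a subinterval of $[0,1]$ of length $c\Lambda$ that contains $z_0$. Since $f-F$ is $2$-Lipschitz, $|\int(f-F)\varphi|\gtrsim\Lambda$.

The identity $I^{1-\nu}I^\nu f(t)=\int_0^tf$ and integration by parts give
\[
\int_0^1(f-F)\varphi=\int_0^1(g-G)K,\qquad K(z)=-\frac1{\Gamma(1-\nu)}\int_z^1\varphi'(t)(t-z)^{-\nu}\,dt.
\]
We have $|K(z)|\lesssim(\Lambda+|z-z_0|)^{-1-\nu}$, by a direct bound near $z_0$ and by integrating by parts away from it. Also $\gamma(g-G)^2(z)\le2\Lambda+|z-z_0|$. Hence
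\[
\Lambda\sqrt\gamma\lesssim\int_0^1(\Lambda+t)^{-1/2-\nu}\,dt,
\]
and so $\Psi(\Lambda)\lesssim\Lambda^{-a}\log^2(e/\Lambda)$. Now apply \eqref{eq:mono} and Theorem~\ref{thm:upper} with $\Delta=T^{-1/(1+a)}$.

\medskip
\noindent\textit{Lower bound.}
Let $\psi\ge0$ be smooth, nonzero and supported in $(0,1/4)$. Put $u=I^{1-\nu}\psi'$, so that $I^\nu u=\psi$. The function $u$ is smooth on $[0,\infty)$, and for $t\ge1/2$,
\[
u(t)=-\frac\nu{\Gamma(1-\nu)}\int\psi(s)(t-s)^{-1-\nu}\,ds.
\]
Thus $u$ and $u'$ are bounded, $u'(1/2)>0$, and $|u''(t)|\lesssim(1+t^2)^{-3/2}$. For $0<\delta\le h\le1$, set
\[
F(z)=\frac\delta4\sqrt{1+(z/h)^2},\qquad f(z)=F(z)+c\,\delta\,u(z/h).
\]
For small $c$, both functions are losses of $\M$. With $x=h/2$, $y=x+c'h$ and $c'$ small compared with $c$, we have $\cross(f,F;x,y)\asymp\delta$.

The difference $g-G=c\,\delta h^\nu\psi(\cdot/h)$ is supported at distance at least $h/4$ from $[x,y]$. So \eqref{eq:lip} gives $\omega_T\gtrsim\delta$ whenever $T\delta^3h^{2\nu-1}$ is below a small constant. The choices $h=1$ and $h=\delta$ give $\omega_T\gtrsim T^{-1/3}$ and $\omega_T\gtrsim T^{-1/(2+2\nu)}$. Theorem~\ref{thm:twopoint} completes the proof.
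\end{proof}

\section{Discussion and conclusion}

In a rich model, finding the regret exponent for a new observation operator reduces to a deterministic question: how far apart can two convex losses be when their observations are close wherever it is cheap to look? The answer also applies to losses that change adversarially. For derivatives, it shows that smoothness, strong convexity and the passage from one dimension to two each affect the exponent, although none of them does under direct observation.

The results have several limits. The strategies come from a minimax argument, require knowledge of the model, and are not claimed to be computationally efficient. The powers of $d$ and $\log T$ have not been optimized. Theorem~\ref{thm:twopoint} does not cover classes made up only of strongly convex losses. For those, Theorem~\ref{thm:upper} still applies, but we have proved a matching lower bound only for derivatives. Finally, Theorem~\ref{thm:deriv} allows actions in $\Theta^+$. If actions are confined to $\Theta$ and the minimizer may lie on the boundary, the linear term of the loss no longer averages out, and we have not determined the resulting exponents.

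\end{document}
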